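# On the limit cycles of the BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which polygons can be limit cycles of the BFGS method. Consider runs with exact line searches and sufficient decrease, on functions with locally Lipschitz gradient, that approach at a linear rate a cycle of two or more distinct nonstationary points. We prove that a given cycle occurs in this way, in a space of some dimension, if and only if its vertices are affinely dependent. Thus triangles never occur, whereas three collinear points and all planar polygons with at least four vertices do. Three extra dimensions suffice, and the objective function can have any finite order of smoothness, compact level sets and strictly convex restrictions to the search lines. For strong Wolfe searches with bounded step sizes, we prove that the gradients at the vertices of every limit cycle are orthogonal to its affine hull. For comparison, we show that Newton's method, with unit steps and indefinite Hessians, admits every cycle.

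**Mathematical subject classification:** 90C53, 90C26, 65K05.

**Key words:** BFGS method, line search methods, limit cycles.

## 1 Introduction

The BFGS method tries to minimize $f:\mathbb R^n\to\mathbb R$ starting from a point $x_0$ and a positive definite matrix $B_0$. With $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, it reads

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{g_kg_k^t}{g_k^tB_k^{-1}g_k}+\frac{y_ky_k^t}{y_k^ts_k}.\tag{1}$$

We always assume that $\alpha_k>0$ and $y_k^ts_k>0$. The line searches are *exact* if $g_{k+1}^ts_k=0$. The first Wolfe condition and the strong curvature condition are

$$f(x_{k+1})\le f(x_k)+\sigma g_k^ts_k,\tag{2}$$
$$|g_{k+1}^ts_k|\le\beta\,|g_k^ts_k|,\tag{3}$$

for constants $\sigma,\beta\in(0,1)$.

For nonconvex $f$ the iterates may approach a cycle of nonstationary points. Powell [11] found a cycle with eight points and Dai [2] one with six. Mascarenhas [7] obtained an octagon using global line minimization. In [8] he called such sequences *flowers*, called their limit cycles *cores*, and built a flower with 66 petals in $\mathbb R^6$. Its objective function has compact level sets and is strictly convex along the search lines. Examples with unit steps followed: a polynomial in four variables that is unbounded below [3], and a function of nine variables with compact level sets and a cycle of period 576 [9]. Recent work describes failures that are not periodic, with unbounded iterates [4] or, for the DFP method with inexact searches, with iterates that accumulate on a circle [6].

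Less is known about what cannot happen. Pu and Yu [13] showed that, for smooth $f$ and exact searches, the iterates cannot converge to a single nonstationary point. Powell [12] excluded failure for smooth functions of two variables with bounded level sets when each search stops at the first local minimizer.

In the examples above the core is a by-product of solving a system of polynomial equations. Here we reverse the order and prescribe it:

> Which polygons are the core of a flower for the BFGS method?

For exact searches satisfying (2), and if the dimension of the space is left free, the answer is: all those whose vertices do not form a simplex. In particular, the shortest cycle has three vertices, and they must be collinear. The shortest one that we know of in the literature on smooth functions and exact searches has six.

The examples in [8, 9] also share a geometric feature: the core is horizontal and the limit gradients are vertical. We prove that this is forced whenever (2) and (3) hold and the step sizes are bounded.

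Section 2 states the results. Section 3 presents the matrix identity behind them. Sections 4 and 5 use it to build the iterates and the objective function. The proofs are in the appendix, and none of them requires a computer.

## 2 Flowers and their cores

**Definition 1.** *A* cycle *of period $p\ge2$ is a sequence $\{\chi_k,\ k\in\mathbb Z\}$ such that $\chi_j=\chi_k$ if and only if $j\equiv k \bmod p$. Its* edges *are $e_k=\chi_{k+1}-\chi_k$. Distinct iterates $x_k$ form a* flower with core *$\{\chi_k\}$ if, for some $\lambda\in(0,1)$, the ratios $\|x_k-\chi_k\|/\lambda^k$ lie between two positive constants. The flower is* nonstationary *if $\nabla f(\chi_k)\ne0$ for all $k$.* □

This is the part of Definition 1 in [8] that concerns the iterates. The rest of that definition follows from Taylor's theorem when $f$ is of class $C^3$.

**Theorem 1.** *Suppose that $\nabla f$ is locally Lipschitz and that the BFGS method, with exact line searches satisfying (2), generates a nonstationary flower. Then $\chi_0,\dots,\chi_{p-1}$ are affinely dependent.* □

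This theorem puts no bound on the dimension or on the step sizes. Its converse holds with the following additional properties.

**Definition 2.** *A function $f$ and iterates $x_k$ form a* regular example of class $C^m$ *if*

*(a) $f\in C^m(\mathbb R^n)$ and, for some $c>0$, $f(x)-c\|x\|^2$ is constant for large $\|x\|$;*

*(b) $s_k^t\nabla^2f(x_k+\omega s_k)s_k>0$ for all $\omega\in\mathbb R$ and $k\ge0$;*

*(c) $g_{k+1}^ts_k=0$ and $f$ is quadratic on the segment $[x_k,x_{k+1}]$, for all $k\ge 0$.* □

In a regular example the level sets are compact and $x_{k+1}$ is the only local minimizer on the search line. Condition (3) holds for every $\beta$, and (2) holds for every $\sigma\le1/2$.

**Theorem 2.** *Let $\{\chi_k\}$ be a cycle with affine hull $\mathbb R^d$ whose $p$ vertices are affinely dependent. For every $m\ge3$ there is a regular example of class $C^m$ in $\mathbb R^{d+3}$ whose iterates form a nonstationary flower with core $\{(\chi_k,0)\}$ and are generated by the BFGS method, for a suitable $B_0$. The step sizes are periodic.* □

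For instance, three collinear points give a regular example in $\mathbb R^4$. Every planar polygon with at least four distinct vertices, simple or not, gives one in $\mathbb R^5$. Under exact searches the members of the convex Broyden class generate the same iterates [5], so the classification of cores also holds for DFP and the rest of that class.

When the step sizes are bounded, at least one extra dimension is necessary. The next theorem needs neither exact searches nor a rate of convergence.

**Theorem 3.** *Suppose that $f\in C^1(\mathbb R^n)$, that the BFGS iterates satisfy (2) and (3), that $\sup\alpha_k<\infty$ and that $x_k-\chi_k\to0$ for a cycle $\{\chi_k\}$. Then*

$$\nabla f(\chi_i)^t(\chi_j-\chi_l)=0\qquad\text{for all } i,j,l.$$

*In particular, if the cycle is not contained in a hyperplane then all its vertices are stationary.* □

In other words, every vertex is stationary for the restriction of $f$ to the affine hull of the cycle.

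The obstruction in Theorem 1 comes from the BFGS update, and not from the line search:

**Theorem 4.** *For every cycle $\{\chi_k\}$ in $\mathbb R^d$ and every $m\ge3$ there is a regular example of class $C^m$ in $\mathbb R^{d+3}$ whose iterates form a nonstationary flower with core $\{(\chi_k,0)\}$ and are generated by Newton's method with unit steps. The Hessians at the iterates are nonsingular and indefinite.* □

We do not determine which cores occur with only one or two extra dimensions, nor whether the bound on $\alpha_k$ in Theorem 3 can be removed.

## 3 A conservation law

Given a run of (1), we write $H_k=B_k^{-1}$ and

$$\delta_k=-g_k^ts_k,\qquad \eta_k=y_k^ts_k,\qquad q_k=g_k^tH_kg_k=\frac{\delta_k}{\alpha_k},\qquad c_k=\frac{s_k}{\delta_k}=-\frac{H_kg_k}{q_k},$$

$$A_k=B_k-\frac{g_kg_k^t}{q_k},\qquad C_k=H_k-q_kc_kc_k^t,\qquad J_k=I+g_kc_k^t.$$

**Lemma 1.** *Define*

$$\Gamma_k=\begin{pmatrix}A_k&J_k\\ J_k^t&C_k\end{pmatrix},\qquad a_k=\begin{pmatrix}y_k/\sqrt{\eta_k}\\ \sqrt{\eta_k}\,c_k\end{pmatrix},\qquad b_k=\begin{pmatrix}g_{k+1}/\sqrt{q_{k+1}}\\ \sqrt{q_{k+1}}\,(c_k-c_{k+1})\end{pmatrix}.$$

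*Then $\Gamma_k$ is positive semidefinite and*

$$\Gamma_{k+1}+b_kb_k^t=\Gamma_k+a_ka_k^t.\tag{4}$$

□

The upper left block of (4) is the update (1). For exact searches the lower right block is a rearrangement of the DFP update, and the idea of estimating a matrix and its inverse together goes back to Powell [10]. We also need the coupling between the blocks. If one component of the gradient is an affine function on the core, then $\Gamma_k$ receives almost nothing from $a_k$ in a certain direction. On a simplex every function is affine, and this leads to Theorem 1.

## 4 Planar seeds

To prove Theorem 2 we read (4) backwards. We prescribe the horizontal part of the steps and the vertical part of the gradients, use (4) to compute the corresponding part of $\Gamma_k$, and recover $B_k$ from it. The two remaining coordinates are modeled on the case $n=2$ of the recurrence $g_{k+n}=\rho_k(g_{k+1}-g_k)$ in [8].

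**Definition 3.** *A* planar seed *for a cycle of period $p$ consists of a multiple $P\ge6$ of $p$ and $P$-periodic sequences $w_k>0$ and $\rho_k\ne0$ such that*

$$K(\rho_{P-1})\cdots K(\rho_0),\qquad\text{where}\quad K(\rho)=\begin{pmatrix}0&1\\-\rho&\rho\end{pmatrix},$$

*is a rotation by an irrational multiple of $\pi$. We denote the transpose of this rotation by $Q$. The seed is* fertile *if there is a $p$-periodic sequence $\phi_k\neq0$ such that, with $r_k=w_{k-2}/\rho_{k-2}^2$,*

$$\mathcal V=\sum_{k=0}^{P-1}\Big(w_k(\phi_{k+1}-\phi_k)^2-r_k\phi_k^2\Big)>0,\tag{5}$$

$$\mathcal H=\sum_{k=0}^{P-1}\Big(w_ke_ke_k^t-\frac{1}{r_k}(w_ke_k-w_{k-1}e_{k-1})(w_ke_k-w_{k-1}e_{k-1})^t\Big)\succ0.\tag{6}$$

□

The numbers $w_k$ and $r_k$ stand for $1/\delta_k$ and $1/q_k$. Conditions (5) and (6) say that, over a period, the prescribed part of $\Gamma_k$ gains more than it loses.

**Lemma 2.** *Every cycle with affine hull $\mathbb R^d$ and affinely dependent vertices has a fertile planar seed.* □

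A planar seed defines three sequences in $\mathbb R^2$, indexed by $\mathbb Z$. Let $\hat g_0,\hat g_1$ be the standard basis and set

$$\hat g_{k+2}=\rho_k(\hat g_{k+1}-\hat g_k),\qquad \hat g_k^t\hat s_k=-\frac1{w_k},\quad \hat g_{k+1}^t\hat s_k=0,\qquad \hat z_k=(Q-I)^{-1}\sum_{j=k}^{k+P-1}\hat s_j.\tag{7}$$

Consecutive $\hat g_k$ are linearly independent, so $\hat s_k$ is well defined. We have $\hat z_{k+1}-\hat z_k=\hat s_k$, and all three sequences are multiplied by $Q$ when $k$ increases by $P$. The purpose of the $\hat z_k$ is to keep the search lines apart.

**Definition 4.** *A sequence $\{z_k,\ k\in\mathbb Z\}\subset\mathbb R^2$* separates *the cycle if $z_k$ and $z_{k+1}$ are linearly independent for all $k$ and, whenever $|j-k|\ge2$, the four points $(\chi_i,z_i)$ with $i=j,j+1,k,k+1$ are affinely independent.* □

**Lemma 3.** *In any planar seed, an arbitrarily small change of $w_0,\dots,w_{P-1}$ makes $\{\hat z_k\}$ separate the cycle.* □

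**Definition 5.** *Let $\{\chi_k\}$ be a cycle in $\mathbb R^d$. Sequences $x_k=(\chi_k,z_k,\zeta_k)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$ and $g_k\in\mathbb R^{d+3}$, indexed by $\mathbb Z$, form a* symmetric flower of order $m$ *if*

*(a) $g_k^ts_k<0=g_{k+1}^ts_k$, and $\{z_k\}$ separates the cycle;*

*(b) the last entries $\phi_k$ of the $g_k$ are nonzero and have period $p$;*

*(c) there are $\lambda\in(0,1)$, a multiple $P$ of $p$ and a real $2\times2$ matrix $M$ with nonreal eigenvalues of modulus $\lambda^P$ such that*

$$x_{k+P}=Dx_k,\qquad g_{k+P}=\nu D^{-t}g_k,\qquad\text{for}\quad \nu=\lambda^{(m+1)P},\quad D=\operatorname{diag}(I_d,M,\nu).$$

□

Since $z_k\ne0$ and $M$ is similar to $\lambda^P$ times a rotation, the $x_k$ with $k\ge0$ form a flower with core $\{(\chi_k,0)\}$.

**Lemma 4.** *Suppose that a cycle has a fertile planar seed for which $\{\hat z_k\}$ separates it. Then for every $m\ge3$ there are a symmetric flower of order $m$ over this cycle, positive definite matrices $B_k$ and periodic step sizes $\alpha_k>0$ that satisfy (1).* □

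## 5 The objective function

In [8] the objective function comes from Whitney's extension theorem. Here it is simpler to interpolate away from the core and then average over the powers of $D$. This gives any finite order of smoothness.

**Lemma 5.** *Consider a symmetric flower of order $m\ge3$, put $\delta_k=-g_k^ts_k$, and let $\Phi\in C^\infty(\mathbb R^d)$ satisfy $\Phi(\chi_k)=\phi_k$. There is a function $f$ with $\nabla f(x_k)=g_k$ for $k\ge0$ that forms with these $x_k$ a regular example of class $C^m$.*

*We may also require that $\nabla^2f(x_k)=h_k$ for $k\geq 0$, provided that the $h_k$, $k\in\mathbb Z$, are symmetric matrices with last column $(\nabla\Phi(\chi_k),0,0)$ and*

$$s_k^th_ks_k=s_k^th_{k+1}s_k=\delta_k,\qquad h_{k+P}=\nu D^{-t}h_kD^{-1}.\tag{8}$$

□

By continuity, the last entry of $\nabla f(\chi_k,0)$ is $\phi_k$, so the resulting flower is nonstationary.

## 6 Appendix

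We need one more lemma. After stating it we prove the theorems, and then the lemmas.

**Lemma 6.** *For every $p$, each invertible real $2\times2$ matrix is a product of matrices $K(\rho)$ with $\rho\ne0$ in which the number of factors is a positive multiple of $6p$.* □

**Proof of Theorem 1.** Let $\gamma_k=\nabla f(\chi_k)$. The iterates are bounded, so (2) gives $\delta_k\to0$. We also have $\delta_k=-\gamma_k^te_k+O(\lambda^k)$. The periodic term must therefore vanish, and

$$\delta_k=O(\lambda^k).\tag{9}$$

Suppose that the vertices are affinely independent. Choose $v$ such that $v^t\gamma_k\neq0$ for all $k$. By affine independence there is a vector $\ell$ for which $v^t\gamma_k-\ell^t\chi_k$ does not depend on $k$. Hence

$$v^ty_k-\ell^ts_k=O(\lambda^k).\tag{10}$$

In this proof we write $w_k=1/\delta_k$, $\phi_k=v^tg_k$, $\theta_k=\ell^tc_k$ and

$$E_k=1+\sum_{j<k}\lambda^{2j}w_j,\qquad W_k=1+\sum_{j<k}w_j .$$

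After discarding finitely many iterates, $|\phi_k|$ and $\|s_k\|$ lie between positive constants.

Let $u=(v,-\ell)\in\mathbb R^{2n}$. Since $\eta_k=\delta_k$, equation (10) gives $(u^ta_k)^2=O(\lambda^{2k}w_k)$. Summing (4), we see that the nonnegative numbers $u^t\Gamma_ku$ and $(u^tb_{k-1})^2$ are both $O(E_k)$. On the other hand,

$$u^t\Gamma_ku\ge-2v^tJ_k\ell=-2v^t\ell-2\phi_k\theta_k,$$

$$(u^tb_{k-1})^2=\Big(\frac{\phi_k}{\sqrt{q_k}}+\sqrt{q_k}\,(\theta_k-\theta_{k-1})\Big)^2\ge4\phi_k(\theta_k-\theta_{k-1}).$$

Thus there is a constant $c$ such that

$$-cE_k\le\phi_k\theta_k\le\phi_k\theta_{k-1}+cE_k.$$

It follows that $|\theta_k|\le|\theta_{k-1}|+O(E_k)$, and so $\theta_k=O(kE_k)$.

By (10), $(v^ty_k)^2w_k\le2|\ell^ts_k|\,|\theta_k|+O(\lambda^{2k}w_k)$. The diagonal blocks of (4) now give

$$v^tA_kv=O(k^2E_k),\qquad \operatorname{tr}C_k=O(W_k).$$

Because $\Gamma_k$ is positive semidefinite,

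$$\|v+\phi_kw_ks_k\|^2=\|J_k^tv\|^2\le (v^tA_kv)\operatorname{tr}C_k .$$

Therefore $w_k=O(k\sqrt{E_kW_k})$. This implies $\sqrt{W_{k+1}}-\sqrt{W_k}=O(k\sqrt{E_k})$, hence $\sqrt{W_k}=O(k^2\sqrt{E_k})$ and $w_k=O(k^3E_k)$. Consequently

$$E_{k+1}\le\big(1+O(k^3\lambda^{2k})\big)E_k.$$

So $E_k$ is bounded and $1/\delta_k=O(k^3)$, which contradicts (9). □

**Proof of Theorem 2.** Lemma 2 provides a fertile planar seed. The inequalities (5) and (6) are strict, so they survive the perturbation in Lemma 3. Apply Lemma 4 and then Lemma 5. □

**Proof of Theorem 3.** Condition (2) gives $\delta_k\to0$, and (3) gives $\eta_k\le2\delta_k$. Let $\bar\alpha\ge1$ bound the step sizes, so that $q_k\ge\delta_k/\bar\alpha$. The norms $\|s_k\|$ lie between positive constants. Put $u_k=\|c_k\|=\|s_k\|/\delta_k$ and $U_k=u_0+\dots+u_k$, and note that $U_k\to\infty$.

We first find windows in which the $\delta_k$ are comparable. The trace of the lower right block of (4) yields

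$$\sum_{j\le k}q_{j+1}\|c_{j+1}-c_j\|^2\le\operatorname{tr}C_0+\sum_{j\le k}\eta_j\|c_j\|^2=O(U_k).$$

Hence $\sum_{j\le k}(u_{j+1}-u_j)^2/u_{j+1}=O(U_k)$. Adding $2U_k$ we obtain

$$\sum_{j\le k}t_j=O(U_k),\qquad\text{for}\quad t_j=u_{j+1}+\frac{u_j^2}{u_{j+1}} .$$

In particular $U_{k+1}=O(U_k)$, and therefore

$$\sum_{j\le k}(t_j+\dots+t_{j+2p})=O(U_{k+2p})=O(U_k).$$

Since $U_k\to\infty$, there are a constant $c$ and infinitely many $k$ for which $t_k+\dots+t_{k+2p}\le cu_k$. For these $k$ and $0\le i\le2p$,

$$\frac1c\Big(\frac{u_{k+i}}{u_k}\Big)^2\le\frac{u_{k+i+1}}{u_k}\le c .$$

By induction on $i$, the ratios among $\delta_k,\dots,\delta_{k+2p}$ are bounded uniformly over these $k$.

Now let $S_i=A_i+g_ig_i^t/\delta_i$. Since $B_{i+1}=A_i+y_iy_i^t/\eta_i$, we have

$$A_i\preceq B_{i+1},\qquad y_iy_i^t/\delta_i\preceq2B_{i+1},\qquad B_{i+1}\preceq\bar\alpha S_{i+1}.$$

Together with $g_ig_i^t\preceq2y_iy_i^t+2g_{i+1}g_{i+1}^t$, these bounds give

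$$S_i\preceq\big(5\bar\alpha+2\delta_{i+1}/\delta_i\big)S_{i+1}.$$

Moreover, $A_js_j=0$ implies $s_j^tS_js_j=\delta_j$. Thus, for $k\le i\le j\le k+2p$ in one of our windows,

$$(g_i^ts_j)^2\le\delta_i\,s_j^tS_is_j=O(\delta_i\delta_j).$$

Each window contains such a pair $(i,j)$ for every pair of residues modulo $p$. Letting $k\to\infty$, we conclude that $\nabla f(\chi_i)^te_j=0$ for all $i$ and $j$. □

**Proof of Theorem 4.** By Lemmas 6 and 3 there is a planar seed, not necessarily fertile, for which $\{\hat z_k\}$ separates the cycle. Put $z_k=\lambda^k\hat z_k$. Each condition in Definition 4 is the nonvanishing of a Gram determinant. This determinant is a Laurent polynomial in $\lambda$ that is nonzero at $\lambda=1$. There are countably many conditions, so we can fix $\lambda\in(0,1)$ satisfying all of them.

Take $x_k=(\chi_k,z_k,0)$, $M=\lambda^PQ$ and $\delta_k=\lambda^{(m+1)k}$. Choose $\Phi\in C^\infty(\mathbb R^d)$ with $\Phi(\chi_k)=1$ and $\nabla\Phi(\chi_k)^te_k=-1$.

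For $0\le k<P$, consider a basis formed by $s_{k-1}$, $s_k$, the last coordinate vector, and further vectors whose last entry is zero. Choose a symmetric $h_k$ with last column $(\nabla\Phi(\chi_k),0,0)$ whose bilinear form has, in this basis, the leading block

$$\begin{pmatrix}\delta_{k-1}&0&a\\0&\delta_k&-1\\a&-1&0\end{pmatrix},\qquad a=\nabla\Phi(\chi_k)^te_{k-1}.$$

This block has determinant $-\delta_{k-1}-a^2\delta_k<0$ and is indefinite. The remaining diagonal entries are free, and taking them large makes $h_k$ nonsingular.

Extend $h_k$ to all $k$ by the second equation in (8) and set $g_k=-h_ks_k$. Then $g_k^ts_k=-\delta_k$, $g_k^ts_{k-1}=0$ and the last entry of $g_k$ is $1$. We have a symmetric flower of order $m$, and Lemma 5 yields $f$ with $\nabla^2f(x_k)s_k=-\nabla f(x_k)$. □

**Proof of Lemma 1.** We drop the index $k$ and write $+$ for $k+1$. The vector $u=B^{-1/2}g/\sqrt q$ has norm one and

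$$\Gamma=\begin{pmatrix}B^{1/2}\\B^{-1/2}\end{pmatrix}(I-uu^t)\begin{pmatrix}B^{1/2}&B^{-1/2}\end{pmatrix}\succeq0 .$$

The upper left block of (4) is (1). The upper right block is the identity $g_+c_+^t+g_+(c-c_+)^t=gc^t+yc^t$.

For the lower right block let $E=I+cg_+^t$. Since $H_+g_+=-q_+c_+$,

$$EH_+E^t=C_++q_+(c-c_+)(c-c_+)^t .$$

The inverse form of (1) is

$$H_+=(I-sy^t/\eta)H(I-ys^t/\eta)+ss^t/\eta.$$

We have $Es=\eta c$, and hence $E(I-sy^t/\eta)=J^t$. Therefore $EH_+E^t=J^tHJ+\eta cc^t=C+\eta cc^t$. □

**Proof of Lemma 2.** We first satisfy (5) and (6) with period $p$, with $w_k=1$ and with freely chosen $r_k$. Then we repair the product of the matrices $K(\rho_k)$.

*Step 1.* Let $\mathcal X\subset\mathbb R^p$ be the space of restrictions of affine functions to the vertices. By hypothesis $\mathcal X\ne\mathbb R^p$, and $p\ge3$. The set of $\phi\in\mathbb R^p$ such that

$$-\phi_k\phi_{k+1}>(p-1)|\phi_{p-1}\phi_0|\qquad\text{for } 0\le k\le p-2\tag{11}$$

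is open. It is not empty: take $\phi_k=(-1)^k$ and divide the first and last entries by $p$. Hence it contains some $\phi\notin\mathcal X$. The entries of $\phi$ are nonzero, and we extend them periodically.

Let $(Lh)_k=2h_k-h_{k-1}-h_{k+1}$ be the Laplacian of the cycle. Put $\bar r_k=(L\phi)_k/\phi_k$ and $\bar R=\operatorname{diag}(\bar r_k)$. The usual ground state identity, which follows by expanding both sides, is

$$h^t(\bar R-L)h=-\sum_{k=0}^{p-1}\phi_k\phi_{k+1}\Big(\frac{h_{k+1}}{\phi_{k+1}}-\frac{h_k}{\phi_k}\Big)^2 .$$

The $p$ differences add up to zero, so the square of the last one is at most $p-1$ times the sum of the other squares. By (11), $\bar R-L$ is positive semidefinite, with kernel spanned by $\phi$. In particular $\bar r_k\ge2$.

For $h\in\mathcal X$ and $h'=\bar R^{-1}Lh$,

$$h^tLh-(Lh)^t\bar R^{-1}Lh=(h-h')^tL(h-h')+h'^t(\bar R-L)h' .$$

The right side vanishes only if $h-h'$ is constant and $h'$ is a multiple of $\phi$. Since $\phi\notin\mathcal X$, this forces $h$ to be constant. Taking $h_k=\ell^t\chi_k$ with $\ell\ne0$, we deduce that

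$$\mathcal H_0=\sum_{k=0}^{p-1}\Big(e_ke_k^t-\frac1{\bar r_k}(e_k-e_{k-1})(e_k-e_{k-1})^t\Big)\succ0 .$$

We also have

$$\mathcal V_0=\sum_{k=0}^{p-1}\big((\phi_{k+1}-\phi_k)^2-\bar r_k\phi_k^2\big)=\phi^t(L-\bar R)\phi=0.$$

After a slight reduction of all the $\bar r_k$, both $\mathcal V_0>0$ and $\mathcal H_0\succ0$ hold.

*Step 2.* Let $N$ be a positive integer and $l$ a positive multiple of $6p$. One period of the seed consists of four consecutive blocks, starting at $k=0$:

| Block | Length | $w_k$ | $\rho_k$ |
|---|---|---|---|
| 1 | $Np$ | $1$ | $\bar r_{k+2}^{\,-1/2}$ |
| 2 | $l$ | $2^{-1},\dots,2^{-l}$ | $1$ |
| 3 | a multiple of $6p$ | $2^{-l}$ | given by Lemma 6 |
| 4 | $l$ | $2^{-l},\dots,2^{-1}$ | $1$ |

Since $K(1)^6=I$, blocks 2 and 4 do not affect the product in Definition 3. Lemma 6 lets us choose the length and the $\rho_k$ of block 3, depending on $N$ but not on $l$, so that this product is an irrational rotation.

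Neighboring weights differ by a factor of at most $2$. Hence the $k$th terms of (5) and (6) are bounded by a fixed multiple of $w_{k-2}(\rho_{k-2}^2+\rho_{k-2}^{-2})$. The terms with $2\le k<Np$ are those of $\mathcal V_0$ and $\mathcal H_0$. The terms with $k-2$ in block 3 contribute at most $c_N2^{-l}$, where $c_N$ does not depend on $l$. The remaining terms have a sum bounded independently of $N$ and $l$. Therefore

$$|\mathcal V-N\mathcal V_0|+\|\mathcal H-N\mathcal H_0\|\le c+c_N2^{-l},$$

with $c$ independent of $N$ and $l$. Taking first $N$ and then $l$ large gives (5) and (6). □

**Proof of Lemma 3.** The $\hat g_k$ do not depend on the weights. The numbers $\beta_k=\hat g_k^t\hat z_k$ have period $P$, and $\hat z_k$ is the solution of

$$\hat g_k^t\hat z_k=\beta_k,\qquad\hat g_{k+1}^t\hat z_k=\beta_{k+1}.$$

Thus the linear map $(1/w_k)\mapsto(\beta_k)$ of $\mathbb R^P$ is injective, hence bijective, and we can use $\beta_0,\dots,\beta_{P-1}$ as parameters.

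Choose $\ell$ such that the numbers $\ell_k=\ell^t\chi_k$ satisfy $\ell_k\neq\ell_{k+1}$, and put $X_k=(\ell_k,\hat z_k)\in\mathbb R^3$. Consider the countably many polynomials in $\beta$

$$\det(\hat z_k,\hat z_{k+1}),\qquad\Delta_{jk}=\det(X_{j+1}-X_j,\,X_k-X_j,\,X_{k+1}-X_j)\quad(|j-k|\ge2).$$

It suffices to show that none of them is identically zero, for then the union of their zero sets has measure zero. The first is a nonzero multiple of $\beta_{k+1}/w_k$. If $k=j+iP$ with $i\ne0$, then

$$\Delta_{jk}=(\ell_{j+1}-\ell_j)\det(Q^i-I)\det(\hat z_j,\hat z_{j+1})\not\equiv0.$$

In the other cases, exchanging $j$ and $k$ if necessary, we may assume that $k-j\not\equiv0,-1,-2\bmod P$. Among the four points, $\beta_j$ then moves only $X_j$, and it does so along the kernel of the map $(a,z)\mapsto(a,\hat g_{j+1}^tz)$. So it is enough to find $\beta$ for which the images of $X_{j+1}$, $X_k$ and $X_{k+1}$ under this map are not collinear.

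If $k\not\equiv j+1 \bmod P$, then $\beta_{j+1}$ changes only the first image, which is $(\ell_{j+1},\beta_{j+1})$. The other two have different first coordinates, so the claim follows.

If $k=j+1+iP$ with $i\ne0$, then $\ell_{j+1}=\ell_k\ne\ell_{k+1}$. The images are collinear only if $\hat g_{j+1}^t(Q^i-I)\hat z_{j+1}=0$. This fails for suitable $\beta_{j+1}$ and $\beta_{j+2}$, since $Q^i-I$ is invertible. □

**Proof of Lemma 4.** Let $n=d+3$. For $\lambda<1$ close to $1$, put $\mu=\lambda^{m+1}$, $\nu=\mu^P$ and

$$\delta_k=\frac{\mu^k}{w_k},\qquad\tau_{k+2}=\mu^{n/2}\lambda^{-2}\rho_k\sqrt{\delta_k},\qquad\bar c_k=\frac{e_k}{\delta_k}\qquad(k\in\mathbb Z).$$

The run we build will have $q_k=\tau_k^2$.

*Step 1: the prescribed part of $\Gamma_k$.* Define vectors in $\mathbb R^{1+d}$ and matrices by

$$\bar a_k=\frac1{\sqrt{\delta_k}}\begin{pmatrix}\phi_{k+1}-\phi_k\\e_k\end{pmatrix},\qquad\bar b_k=\begin{pmatrix}\phi_{k+1}/\tau_{k+1}\\ \tau_{k+1}(\bar c_k-\bar c_{k+1})\end{pmatrix},\qquad G_k=\sum_{j=-\infty}^{k-1}(\bar a_j\bar a_j^t-\bar b_j\bar b_j^t).$$

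The vectors are multiplied by $\nu^{-1/2}$ when $k$ increases by $P$. Hence the series converges, and $(1-\nu)G_k$ is the sum of its last $P$ terms. The off-diagonal block of the $j$th term is $\phi_{j+1}\bar c_{j+1}-\phi_j\bar c_j$, which telescopes. It follows that, for each $k$,

$$(1-\nu)G_k\to\operatorname{diag}(\mathcal V,\mathcal H)\succ0\qquad\text{as }\lambda\to1.\tag{12}$$

For $\lambda$ near $1$, the matrix $G_k-\bar b_k\bar b_k^t$ is thus positive definite for $0\le k<P$, and by scaling for all $k$. Let $R_k$ be its positive definite square root.

The $(d+1)\times(d+2)$ matrices $(\bar a_k,R_k)$ and $(\bar b_{k+1},R_{k+1})$ have full rank, and their rows have the same Gram matrix $G_{k+1}$. Hence there is a unique orthogonal matrix $O_k$ with determinant $1$ such that

$$(\bar b_{k+1},R_{k+1})=(\bar a_k,R_k)\,O_k.\tag{13}$$

This is the "lurking isometry" device of interpolation theory [1].

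By uniqueness, $O_{k+P}=O_k$. To compute $O_k$, append to each of the two matrices the unit row that is orthogonal to its rows and makes its determinant positive, and take the quotient. This shows that $O_k$ is analytic in $\lambda$. By (12), both matrices tend to $(0,\operatorname{diag}(\mathcal V,\mathcal H)^{1/2})$ after multiplication by $\sqrt{1-\nu}$. So every limit point of $O_k$ has the form $\operatorname{diag}(\pm1,I)$, and $O_k\to I$ as $\lambda\to1$.

*Step 2: a BFGS run.* Consider $n\times n$ matrices $F_k=(g_k/\tau_k,\ g_{k+1}/\tau_{k+1},\ N_k)$, where $N_k$ has $d+1$ columns, related by

$$(g_{k+2}/\tau_{k+2},\ N_{k+1})=(y_k/\sqrt{\delta_k},\ N_k)\,O_k,\qquad y_k=g_{k+1}-g_k.\tag{14}$$

Equivalently, $F_{k+1}=F_kT_k$ for the $P$-periodic invertible matrices

$$T_k=\begin{pmatrix}0&-\tau_k/\sqrt{\delta_k}&0\\1&\tau_{k+1}/\sqrt{\delta_k}&0\\0&0&I\end{pmatrix}\begin{pmatrix}1&0\\0&O_k\end{pmatrix}.$$

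Any invertible $F_0$ determines $F_k$ for all $k\in\mathbb Z$. Define $B_k$ and $s_k$ by

$$B_k=F_kF_k^t,\qquad F_k^ts_k=-\frac{\delta_k}{\tau_k}(1,0,\dots,0)^t.\tag{15}$$

Then $g_k^ts_k=-\delta_k$, $g_{k+1}^ts_k=0$ and $B_ks_k=-\alpha_kg_k$, where $\alpha_k=\delta_k/\tau_k^2$ is periodic. Also $q_k=\tau_k^2$, and (14) gives

$$B_{k+1}=B_k-g_kg_k^t/\tau_k^2+y_ky_k^t/\delta_k.$$

So (1) holds, and it remains to choose $F_0$ and $\lambda$.

*Step 3: the spectrum of $T=T_0\cdots T_{P-1}$.* Define a row $u_k$ and a $d\times n$ matrix $Z_k$ by

$$\begin{pmatrix}u_k\\Z_k\end{pmatrix}=\left(\begin{pmatrix}\phi_k/\tau_k\\-\tau_k\bar c_k\end{pmatrix},\ \bar b_k,\ R_k\right).$$

The first row of (13) shows that $u_{k+1}=u_kT_k$. If $R_k'$ denotes the last $d$ rows of $R_k$, then (13) and (14) give

$$Z_{k+1}F_{k+1}^t=-\bar c_{k+1}g_{k+1}^t+\bar c_ky_k^t+R_k'N_k^t=Z_kF_k^t,\tag{16}$$

that is, $Z_{k+1}T_k^t=Z_k$. Since $u_P=\nu^{-1/2}u_0$ and $Z_P=\nu^{-1/2}Z_0$,

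$$u_0T=\nu^{-1/2}u_0,\qquad TZ_0^t=\nu^{1/2}Z_0^t.$$

The row $u_0$ is nonzero and $Z_0$ has rank $d$, so this accounts for $d+1$ eigenvalues.

In the limit $\lambda=1$, recurrence (14) is solved by $\operatorname{diag}(\hat F_k,I)$, where $\hat F_k=(\hat g_k/\tau_k,\ \hat g_{k+1}/\tau_{k+1})$ is evaluated at $\lambda=1$. Hence

$$T\to\operatorname{diag}(\hat F_0^{-1}Q\hat F_0,\,I).$$

For $\lambda$ near $1$, the other two eigenvalues of $T$ are therefore simple, nonreal and conjugate.

Since $\det T_k=\tau_k/\sqrt{\delta_k}$ and $\rho_0\cdots\rho_{P-1}=\det Q=1$, we have $\det T=\nu^{(d+1)/2}\lambda^{-2P}$. The nonreal eigenvalues thus have modulus $\nu^{1/2}\lambda^{-P}$.

Let $\Pi$ be the real spectral projector for this pair. It is analytic in $\lambda$ and tends to $\operatorname{diag}(I_2,0)$. The columns of

$$Y=\Pi\begin{pmatrix}\hat F_0^{-1}\\0\end{pmatrix}$$

are a basis of its range. We define $M$ by $TY=\nu^{1/2}YM^{-t}$. Then $M$ is analytic in $\lambda$, tends to $Q$, and has nonreal eigenvalues of modulus $\lambda^P$.

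*Step 4: the flower.* Let $v$ be the right eigenvector of $T$ for the simple eigenvalue $\nu^{-1/2}$, normalized by $u_0v=1$. Take $F_0=(Z_0^t,Y,v)^{-1}$. Then $F_0TF_0^{-1}=\nu^{1/2}D^{-t}$ for $D=\operatorname{diag}(I_d,M,\nu)$, which gives

$$g_{k+P}=\nu D^{-t}g_k,\qquad s_{k+P}=Ds_k .$$

The row $u_0$ annihilates $Z_0^t$ and $Y$, because they belong to other eigenvalues. So $u_0$ is the last row of $F_0$. Hence $u_k$ is the last row of $F_k$, and the last entry of $g_k$ is $\phi_k$.

By (16), $Z_kF_k^t=Z_0F_0^t=(I_d,0)$. Together with (15), this shows that the first $d$ entries of $s_k$ are $Z_kF_k^ts_k=\delta_k\bar c_k=e_k$. Write $s_k=(e_k,s_k',s_k'')$ and set

$$z_k=(M-I)^{-1}\sum_{j=k}^{k+P-1}s_j',\qquad\zeta_k=(\nu-1)^{-1}\sum_{j=k}^{k+P-1}s_j''.$$

The points $x_k=(\chi_k,z_k,\zeta_k)$ satisfy $x_{k+1}-x_k=s_k$ and $x_{k+P}=Dx_k$.

Finally we choose $\lambda$. For $k\ge0$, the vector $s_k'$ is $-\delta_k/\tau_k$ times the transposed first row of $T_{k-1}^{-1}\cdots T_0^{-1}Y$. Hence it is analytic in $\lambda$ and tends to $\hat s_k$. It follows that all the $z_k$, $k\in\mathbb Z$, are analytic on one interval $(\lambda_0,1)$ and tend to $\hat z_k$.

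Each Gram determinant expressing a condition of Definition 4 is therefore analytic on this interval, with a nonzero limit at $1$. It has at most countably many zeros. Any $\lambda$ outside the countable union of these zero sets makes $\{z_k\}$ separate the cycle. □

**Proof of Lemma 5.** We have $\delta_{k+P}=\nu\delta_k$. Put $f_k=\frac12\sum_{j\ge k}\delta_j$ and write $x=(\xi,z,\zeta)$. We look for a function

$$\tilde f(x)=\zeta\,\Phi(\xi)+\Theta(\xi,z)$$

such that, for all $k\in\mathbb Z$ and $\omega\in\mathbb R$,

$$\tilde f(x_k+\omega s_k)=f_{k+1}+\tfrac12\delta_k(1-\omega)^2,\qquad\nabla\tilde f(x_k)=g_k,\tag{17}$$

and, if required, $\nabla^2\tilde f(x_k)=h_k$.

The derivatives involving $\zeta$ are correct for any $\Theta$. The remaining conditions prescribe $\Theta$ on the lines $\mathfrak L_k$ through $(\chi_k,z_k)$ and $(\chi_{k+1},z_{k+1})$, and prescribe its first, or first and second, derivatives at the points $(\chi_k,z_k)$. By Definition 5(a) and (8), these derivatives are consistent with the values on the lines.

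Since $\{z_k\}$ separates the cycle, the lines lie in $\Omega=\mathbb R^d\times(\mathbb R^2\setminus\{0\})$. Consecutive lines meet only at their common vertex, and all other pairs are disjoint. A compact subset of $\Omega$ meets only finitely many lines: a bound on $\xi$ bounds $\omega$, and then $\|z\|$ is comparable to $\lambda^k$ on $\mathfrak L_k$.

Thus the problem has a $C^\infty$ solution near each point of $\Omega$. Near a vertex, use affine coordinates in which the two lines are axes. Add to the prescribed Taylor polynomial the two remainders along the lines, each regarded as a function of one coordinate. A partition of unity then gives a solution $\Theta_0\in C^\infty(\Omega)$.

By the symmetry of the data, $\nu^{-j}\Theta_0(\xi,M^jz)$ is also a solution, for every $j\in\mathbb Z$. Choose $\pi_0\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\sum_j\pi_0(M^jz)=1$ for $z\neq 0$. Such a function is obtained by normalizing a nonnegative bump that is positive on a wide annulus. Then

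$$\Theta(\xi,z)=\sum_{j\in\mathbb Z}\pi_0(M^jz)\,\nu^{-j}\Theta_0(\xi,M^jz)$$

is a solution that satisfies $\Theta(\xi,Mz)=\nu\Theta(\xi,z)$.

Since $\nu=\lambda^{(m+1)P}$ and $\|M^{-j}\|=O(\lambda^{-jP})$, the derivatives of $\Theta$ of order $i$ are $O(\|z\|^{m+1-i})$ as $z\to0$, locally uniformly in $\xi$. Setting $\Theta(\xi,0)=0$ therefore gives $\tilde f\in C^m(\mathbb R^{d+3})$.

It remains to modify $\tilde f$ far away. Let $R>\sup_{k\ge0}\|x_k\|$, and let $\kappa\in C_c^\infty(\mathbb R^{d+3})$ equal $1$ for $\|x\|\le3R$. Let $\psi$ be a smooth convex function that vanishes on $(-\infty,R^2]$ and has slope $1$ on $[4R^2,\infty)$. Put

$$f(x)=\kappa(x)\tilde f(x)+c\,\psi(\|x\|^2).$$

We have $f=\tilde f$ for $\|x\|\le R$. For $\|x\|<3R$, the second derivatives along the search lines are positive, by (17) and the convexity of the last term. For $\|x\|\ge2R$, the Hessian $\nabla^2(\kappa\tilde f)+2cI$ is positive definite if $c$ is large. Hence $f$ satisfies Definition 2. □

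**Proof of Lemma 6.** We have $K(1)^6=I$ and $K(\rho)=\operatorname{diag}(1,\rho)K(1)$. For $j=0,1,5$, the products $K(1)^jK(\rho)K(1)^{5-j}$ of six factors are

$$\begin{pmatrix}1&0\\0&\rho\end{pmatrix},\qquad\begin{pmatrix}\rho&0\\\rho-1&1\end{pmatrix},\qquad\begin{pmatrix}\rho&1-\rho\\0&1\end{pmatrix}.$$

Each of these families is closed under inversion, so the products of their members form a group. Commutators of the first family with the second and with the third give all lower and upper unipotent triangular matrices. These generate the matrices of determinant one, and the first family supplies every other nonzero determinant. Appending copies of $K(1)^6$ makes the number of factors a positive multiple of $6p$. □
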